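# A Complexity Dichotomy for Joint Chance Constraints under Mean, Dispersion and Shape Information

Claude

*Autonomous unpublished manuscript*

**Abstract** We classify the joint chance constrained linear programs whose ambiguity sets fix the mean, bound the expected dispersion of arbitrary linear images of the centered parameters, and possibly impose symmetry or α-unimodality about the mean. The dispersion functions come from any fixed finite family of real-valued convex functions, not all linear. For fixed technology matrices, all instances of such a class are convex in exactly three cases: α ≤ 1; symmetry is absent and all dispersion functions are positively homogeneous; or symmetry is absent and all of them are quadratic. Under computability and boundedness assumptions, these classes can be solved to any accuracy in polynomial time, and all others are strongly NP-hard when the risk level is part of the input. With decision-dependent technology matrices every class is strongly NP-hard. The quadratic case rests on a Brunn–Minkowski inequality for the generalized Gauss bound of convex sets that contain the mode. We also answer a question of Hanasusanto, Roitch, Kuhn and Wiesemann on conic ambiguity sets with unimodality.

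## 1 Introduction

Suppose that a system is safe when a random vector $z\in\mathbb R^P$ satisfies $J$ linear inequalities, and that all we know about the distribution of $z$ is that it lies in an ambiguity set $\mathcal P$. The reliability that can be guaranteed is

$$p(t)=\inf_{\mathbb P\in\mathcal P}\mathbb P[Sz\le t]. \tag{1}$$

A designer who seeks the cheapest reliable system solves

$$\min\Big\{c^\top x:\ x\in\mathcal X,\ \inf_{\mathbb P\in\mathcal P}\mathbb P[S(x)z\le t(x)]\ge1-\epsilon\Big\}, \tag{2}$$

where $\mathcal X$ is a polytope, $\epsilon\in(0,1)$, and $S(\cdot)$ and $t(\cdot)$ are affine. The technology matrix is *fixed* if $S(x)\equiv S$.

For $J=1$, exact conic reformulations of (2) are available under moment, symmetry and unimodality information [1,5,9]. Much less is known for $J>1$; see the survey [8]. Hanasusanto, Roitch, Kuhn and Wiesemann [5,6] proved that (2) is tractable for fixed technology matrices, conic supports and positively homogeneous dispersion functions. They constructed hard instances when one of these assumptions is dropped or symmetry is added, and they left the effect of unimodality open [5, §4.2]. Under covariance information, the standard approach is the nonconvex formulation of Zymler, Kuhn and Rustem [20]. Convexity has been established for two-sided constraints [17], for special moment structures such as a single moment constraint [18], for certain sets with only marginal information [19], and for Wasserstein balls around log-concave distributions [15].

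These results do not tell a modeler whether a given kind of information, such as fourth moments or Huber losses, leads to a tractable problem. Our aims are to

- decide this question for every real-valued convex dispersion function, with or without symmetry and unimodality about the mean;
- identify the concavity property that makes covariance and unimodality information compatible with joint chance constraints;
- resolve the open case of [5].

Let $\Phi$ be a finite family of convex functions $\varphi:\mathbb R^d\to\mathbb R$, where $d$ may depend on $\varphi$. We assume that $\varphi(0)=0$ and that not all members of $\Phi$ are linear. After moving the mean to the origin, we consider the ambiguity sets

$$\mathcal P=\big\{\mathbb P:\ \mathbb E z=0,\ \ \mathbb E\varphi_k(A_kz)\le\sigma_k\ \ \forall k\le K,\ \ \mathbb P\text{ is $\alpha$-unimodal about }0\big\} \tag{3}$$

with $\varphi_k\in\Phi$, $\sigma_k>0$ and $\alpha\in(0,\infty]$. The value $\alpha=\infty$ means that unimodality is not required. A *class* is specified by $\Phi$, by $\alpha$, and by whether (3) is further restricted to symmetric distributions. All other data, including $P$, $K$, $A_k$, $\sigma_k$ and $\epsilon$, belong to the instance. The complexity statements below use the model of Section 2.2; the convexity statements do not need it.

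**Theorem 1 (Dichotomy)** *Fix a class.*

*(i) For fixed technology matrices, problem (2) has a convex feasible set and is tractable if*

- *(a) $\alpha\le1$, or*
- *(b) symmetry is not imposed and every $\varphi\in\Phi$ is positively homogeneous, or*
- *(c) symmetry is not imposed and every $\varphi\in\Phi$ is quadratic.*

*(ii) In every other case, problem (2) with fixed technology matrices has nonconvex instances and is strongly NP-hard.*

*(iii) If the technology matrix may depend on $x$, then every class has nonconvex instances and is strongly NP-hard.*

The form of this statement is modeled on Schaefer's dichotomy for satisfiability [14]. Case (b) with $\alpha=\infty$ is essentially the result of [5,6].

Section 2 describes the ambiguity sets and the computational model. Section 3 studies the function (1), Section 4 treats problem (2), and Section 5 summarizes the classification. The proofs are in the appendix.

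*Notation.* The rows of $S$ are $s_j^\top$, $\mathbf e$ is the vector of ones, $x_\pm=\max\{\pm x,0\}$, and $V=1-p$ is the worst-case violation probability. Positive homogeneity refers to degree one, and a quadratic function is a polynomial of degree at most two. Log-concave functions may vanish.

## 2 Ambiguity Sets

### 2.1 Radial Representation

Let $R$ satisfy $\mathbb P[R\le r]=r^\alpha$ on $[0,1]$, with $R\equiv1$ if $\alpha=\infty$. By the theorem of Khintchine and Olshen–Savage [11], $z$ is α-unimodal about $m$ if and only if it is distributed as $m+Rw$ for some $w$ independent of $R$. Ordinary star unimodality corresponds to $\alpha=P$. This representation is used for moment problems in [12,16].

Put $\varphi^\alpha(x)=\mathbb E\varphi(Rx)$ and $\psi_k=\varphi_k^\alpha$. Then (3) consists of the laws of $Rw$ with

$$\mathbb Ew=0,\qquad \mathbb E\psi_k(A_kw)\le\sigma_k\quad\forall k. \tag{4}$$

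Under symmetry we may take $w$ symmetric by attaching a random sign. We call such vectors $w$ *admissible*. For $t>0$ and $\alpha<\infty$,

$$p(t)=\inf_{w}\ \mathbb E\Big[\min\Big\{1,\ \min_j\frac{t_j}{(s_j^\top w)_+}\Big\}^\alpha\Big]. \tag{5}$$

Exchanging two infima gives $p(t)=\lim_{s\downarrow0}p(t+s\mathbf e)$. Concavity properties therefore extend from $t>0$ to $t\ge0$.

For finite α we have $s^\alpha\varphi^\alpha(sx)=\alpha\int_0^s\varphi(rx)r^{\alpha-1}dr$. Differentiating in $s$ shows that $\varphi^\alpha$ is linear, positively homogeneous or quadratic if and only if $\varphi$ is.

### 2.2 Computational Model

Instances have rational data, and we impose two conditions.

**(C)** The fixed parameter α is rational or infinite. Each function $\psi_k$ in (4) can be evaluated at rational points to accuracy $2^{-\ell}$ in time polynomial in $\ell$ and the size of the point.

**(B)** Each instance includes a rational upper bound on $\mathbb E\|z\|$ that holds throughout $\mathcal P$.

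To *solve* (2) to accuracy $\delta$ means either to report correctly that it is infeasible, or to find $x\in\mathcal X$ that costs at most the optimal value plus $\delta$ and satisfies the chance constraint with right-hand side $t(x)+\delta\mathbf e$. A class is *tractable* if this takes time polynomial in the input size and $\log(1/\delta)$. It is *strongly NP-hard* if the task is NP-hard even when all numerators and denominators, including those of $\delta$, are polynomially bounded.

### 2.3 Examples

*Example 1 (Dispersion Measures)* Absolute deviations and semi-deviations fall under case (b), and variances fall under case (c). For $\alpha>1$, each of the following gives a strongly NP-hard class: the semivariance $x_+^2$, the Huber loss, any power $|x|^r$ with rational $r>1$ and $r\ne2$, and the pair $\{|x|,x^2\}$. All of them satisfy (C) for rational or infinite α.

The next two sets, both taken from [5], allow the mean to differ from the mode.

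*Example 2 (Gauss Ambiguity Set)* This set contains the distributions that are α-unimodal about $0$, have mean $\mu$, and have covariance matrix at most $\Sigma$. Here $w$ is admissible if

$$\mathbb Ew=\bar w:=\mu/\mathbb E[R],\qquad \mathbb Eww^\top\preccurlyeq\Omega:=(\Sigma+\mu\mu^\top)/\mathbb E[R^2]. \tag{6}$$

We call the set *nondegenerate* if $\Omega\succ\bar w\bar w^\top$. The Chebyshev ambiguity set is the case $\alpha=\infty$.

*Example 3 (Conic Moment Ambiguity Set)* The set $\mathcal P^c$ contains the laws of all integrable $(z,u)$ that satisfy $\mathbb E[Az+Bu]=b$ and lie almost surely in a closed convex cone $\mathcal C$. We write $\mathcal P^\alpha(m)$ for the laws under which $z$ is α-unimodal about $m$.

## 3 Uncertainty Quantification

Evaluating (1) is easy in all our classes. This is essentially known [4,5], and we record it in the form that we need.

**Proposition 1** *Consider the constraints (4) under (C) and (B), or a nondegenerate Gauss ambiguity set with fixed rational or infinite α. Given rational $t>0$ and $\delta>0$, one can compute in polynomial time a number $\tilde V(t)$ with*
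$$V(t+\delta\mathbf e)-\delta\le\tilde V(t)\le V(t)+\delta.$$

The complexity of (2) is thus decided by the shape of $p$. For Example 2, $p$ is the generalized Gauss bound of Van Parys, Goulart and Kuhn [16].

**Theorem 2 (Brunn–Minkowski Inequality)** *Let $\mathcal P$ be a nonempty Gauss ambiguity set with $1\le\alpha<\infty$. Then $p^{1/\alpha}$ is concave on $\mathbb R^J_+$. Moreover, $G(\mathcal K)=\inf_{\mathbb P\in\mathcal P}\mathbb P[z\in\mathcal K]$ satisfies*

$$G(\lambda\mathcal K+(1-\lambda)\mathcal L)^{1/\alpha}\ge\lambda G(\mathcal K)^{1/\alpha}+(1-\lambda)G(\mathcal L)^{1/\alpha}$$

*for all $\lambda\in[0,1]$ and all compact convex sets $\mathcal K,\mathcal L$ that contain the mode.*

This is a distributionally robust counterpart of Prékopa's theorem [13]. For $\alpha=P$ the exponent is that of the classical Brunn–Minkowski inequality. Individual members of $\mathcal P$ need not satisfy the inequality: it fails even for the planar Gaussian distribution [10].

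For nondegenerate sets the exponent is optimal. Indeed, some admissible $w$ has a finite support that avoids $0$, so $G(\lambda\mathcal K)=O(\lambda^\alpha)$ as $\lambda\downarrow0$. A large ball $\mathcal K$ and $\mathcal L=\{0\}$ then rule out every larger exponent.

For conic sets, unimodality about the apex only rescales the right-hand side.

**Theorem 3 (Conic Moments and Unimodality)** *Let $\mathcal P^c\neq\emptyset$ and $0<\alpha<\infty$. For all $t$ and all $\epsilon\in(0,1)$,*

$$\inf_{\mathcal P^c\cap\mathcal P^\alpha(0)}\mathbb P[Sz\le t]\ge1-\epsilon\iff\inf_{\mathcal P^c}\mathbb P[Sz\le\rho t]\ge1-\epsilon,$$

*where*

$$\rho=(\alpha+1)^{1/\alpha}\ \text{ if }\epsilon\le\frac{\alpha}{\alpha+1},\qquad \rho=\frac{\alpha}{(\alpha+1)\,\epsilon\,(1-\epsilon)^{1/\alpha}}\ \text{ otherwise.}$$

*For $\mathcal P=\mathcal P^c\cap\mathcal P^\alpha(0)$ and every $\alpha\in(0,\infty]$, the function $p$ is log-concave on $\mathbb R^J_+$.*

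## 4 Chance Constrained Programming

### 4.1 Tractable Classes

**Proposition 2** *In the setting of Proposition 1, suppose that $p$ is log-concave on $\mathbb R^J_+$. Then problem (2) with a fixed technology matrix and the additional constraint $t(x)\ge0$ is tractable.*

The additional constraint says that the mode is safe. It is automatic for (3), which contains the Dirac distribution at $0$. Theorem 2 and Proposition 2 give the following result at once.

**Corollary 1** *For fixed rational $\alpha\ge1$, problem (2) over nondegenerate Gauss ambiguity sets is convex and tractable if the technology matrix is fixed and the mode is required to be safe.*

By Theorem 3, the conic reformulation in [5, Theorem 12] remains exact, under its stated hypotheses, when unimodality about the apex is added. One only replaces $t(x)$ with $\rho\,t(x)$.

### 4.2 Intractable Classes

We state the hardness result directly in terms of (4).

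**Theorem 4** *Let $\Psi$ be a finite family of real-valued convex functions that vanish at $0$ and are not all linear. Consider problem (2) for $z=Rw$, where $w$ satisfies (4) with $\psi_k\in\Psi$. There are nonconvex instances, and under (C) the problem is strongly NP-hard, in each of the following settings:*

1. *$\alpha>1$, $S$ is fixed, symmetry is not imposed, and the members of $\Psi$ are neither all positively homogeneous nor all quadratic;*
2. *$\alpha>1$, $S$ is fixed, and symmetry is imposed;*
3. *$S$ may depend on $x$, with any α and with or without symmetry.*

The first setting is the main one. We show that hardness follows whenever a single distribution maximizes a stop-loss functional at two different retention levels. Avoiding this forces all members of $\Psi$ to be homogeneous of a common degree, up to linear terms. If that degree exceeds one, it also forces evenness and the parallelogram law.

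Theorem 4 shows that the position of the mode in Theorem 3 matters. This completes the answer to the question in [5].

**Corollary 2** *For every fixed rational $\alpha>1$, problem (2) with a fixed technology matrix and $\mathcal P=\mathcal P^c\cap\mathcal P^\alpha(m)$ is strongly NP-hard if $m$ may differ from the apex, even for polyhedral cones.*

## 5 Summary

Table 1 displays Theorem 1. A check means convex and tractable, and a cross means strongly NP-hard with nonconvex instances.

**Table 1** The classification.

| Family $\Phi$ | $S$ fixed, $\alpha\le1$ | $S$ fixed, $\alpha>1$, no symmetry | $S$ fixed, $\alpha>1$, symmetry | $S$ depends on $x$ |
|---|---|---|---|---|
| All positively homogeneous | ✔ | ✔ | ✘ | ✘ |
| All quadratic | ✔ | ✔ | ✘ | ✘ |
| Any other | ✔ | ✘ | ✘ | ✘ |

The hardness results treat α as fixed and $\epsilon$ as input, and they use many dispersion bounds per instance. Independence and multimodality information are not covered.

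## Appendix: Proofs

**Proof of Proposition 1.** For finite α, let $\ell_j(w)=1-(t_j/s_j^\top w)^\alpha$ if $s_j^\top w\ge t_j$, and $\ell_j(w)=\alpha(s_j^\top w/t_j-1)$ otherwise. For $\alpha=\infty$, let $\ell_j(w)=\min\{1,(s_j^\top w-t_j)/\delta\}$. Put $\ell_0=0$. These functions are concave and Lipschitz, and $\sup_w\mathbb E\max_j\ell_j(w)$ lies between $V(t+\delta\mathbf e)$ and $V(t)$.

As in [4], partition the sample space according to the maximizing index and replace $w$ by its conditional means. By Jensen's inequality, the supremum equals that of the convex program

$$\sup_{\pi>0,\,y}\Big\{\sum_j\pi_j\ell_j(y_j/\pi_j):\ \sum_j\pi_j=1,\ \sum_jy_j=0,\ \sum_j\pi_j\psi_k(A_ky_j/\pi_j)\le\sigma_k\ \ \forall k\Big\}.$$

Condition (B) bounds the vectors $y_j$. The point with uniform $\pi$ and $y=0$ is strictly feasible. Mixing with it shows that we may impose $\pi\ge\eta\mathbf e$ at a loss of at most $\delta/2$, where $\eta$ has polynomial size. On the resulting bounded domain, all functions have Lipschitz constants of polynomial size, by convexity and (C). The ellipsoid method [3, §4.3] therefore applies.

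Under symmetry, use the $(J+1)^2$ concave functions $\frac12(\ell_i(w)+\ell_j(-w))$, replace each $\psi_k$ by its even part, and drop the mean constraint. For (6), use the constraints $\sum_jy_j=\bar w$ and $\sum_jy_jy_j^\top/\pi_j\preccurlyeq\Omega$, which are strictly feasible at $y_j=\pi_j\bar w$. □

The proof of Theorem 2 moves pairs of atoms along the following curve.

**Lemma 1** *Let $1<\alpha<\infty$ and $\beta=1/(\alpha-1)$. There is a continuous map $u_1\mapsto u_2$ from $(0,1]$ to $[1,\alpha)$, with $1\mapsto1$, such that $\delta_1=1-u_1$ and $\delta_2=u_2-1$ satisfy*

$$u_1u_2\le1,\qquad \delta_2u_1^{-\beta}\ge\delta_1u_2^{-\beta},\qquad\beta\big(\delta_1u_2^{-\beta}+\delta_2u_1^{-\beta}\big)=u_1^{-\beta}-u_2^{-\beta}. \tag{7}$$

**Proof.** The function $h(u)=u^\beta(1+\beta-\beta u)$ increases on $[0,1]$, decreases afterwards, and vanishes at $0$ and α. Define $u_2$ by $h(u_2)=h(u_1)$. Dividing this equation by $(u_1u_2)^\beta$ gives the third relation.

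The derivative of $h(e^\tau)$ is $\beta(1+\beta)e^{\beta\tau}(1-e^\tau)$. Its modulus is larger at $\tau>0$ than at $-\tau$. Hence $h(1/u_1)\le h(u_1)$, so $u_2\le1/u_1$.

In the increasing coordinate $\zeta(u)=(u-1)/(1+\beta-\beta u)$,

$$\frac{d\log h}{d\zeta}=-\frac{\beta(1+\beta)\zeta}{(1+(1+\beta)\zeta)(1+\beta\zeta)}.$$

This modulus is smaller at $\zeta>0$ than at $-\zeta$, so $\zeta(u_2)\ge-\zeta(u_1)$. Multiplying by $h(u_2)=h(u_1)$ gives $\delta_2u_2^\beta\ge\delta_1u_1^\beta$, which is the second relation. □

**Proof of Theorem 2.** For $\alpha=1$, concavity is immediate from (5). Let $\alpha>1$.

*Step 1: A supporting inequality.* Put $a_0(w)=1$ and $a_j(w)=s_j^\top w$. For positive $t\in\mathbb R^{J+1}$ define

$$q(t)=\min_w\ \mathbb E\Big[\Big(\max_{0\le j\le J}a_j(w)/t_j\Big)^{-\alpha}\Big],$$

where $w$ ranges over (6). The minimum is attained because the integrand is bounded and continuous and (6) defines a weakly compact set. The function $q$ is homogeneous of degree α, and $p(t)=q(1,t)$. It suffices to find, for each $t^*>0$, a probability vector $\omega$ with

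$$q(t)\le q(t^*)\Big(\sum_j\omega_jt_j/t_j^*\Big)^\alpha\qquad\forall t>0, \tag{8}$$

since $q^{1/\alpha}$ is then a minimum of linear functions.

Rescale the $a_j$ so that $t^*=\mathbf e$. Take a minimizer and replace it by its conditional means on the cells where each $a_j$ is maximal. By Jensen's inequality we obtain an admissible distribution with atoms $w_j$ and masses $\pi_j$ such that

$$q(\mathbf e)=\sum_j\pi_jy_j,\qquad y_j=a_j(w_j)^{-\alpha}>0.$$

Cells of probability zero are discarded. Set $\omega_j=\pi_jy_j/q(\mathbf e)$. By homogeneity, (8) follows if $q(t)\le q(\mathbf e)$ whenever $\sum_j\pi_jy_j(t_j-1)=0$.

*Step 2: Reduction to pairs.* Fix such a $t$. Write $\pi$ as a finite mixture of distributions on one or two indices, under each of which $y_j(t_j-1)$ has mean zero. Charge an atom $w$ with index $j$ the cost $(t_j/a_j(w)_+)^\alpha$, which dominates the integrand of $q(t)$. One-point components have $t_j=1$, so their cost is the same as under $\mathbf e$.

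Consider a two-point component. Rename its indices $1,2$ and its conditional masses $\pi_1,\pi_2$, so that $t_1<1<t_2$ and

$$Y:=\pi_1y_1+\pi_2y_2=\pi_1y_1t_1+\pi_2y_2t_2.$$

We will replace this component by one with the same mean, no larger covariance matrix, and cost at most $Y$. Doing so for all components proves (8).

*Step 3: Optimality conditions.* Let $d=w_2-w_1$. For $u_1,u_2>0$ put $\delta_1=1-u_1$, $\delta_2=u_2-1$, $Z=\pi_1u_2+\pi_2u_1$, and

$$w_1'=w_1+\pi_2\delta_1d,\quad w_2'=w_2+\pi_1\delta_2d,\quad\pi_1'=\pi_1u_2/Z,\quad\pi_2'=\pi_2u_1/Z.$$

This preserves the mean of the pair and multiplies its covariance matrix by $u_1u_2$. Let $\xi_i$ be the derivative of $a_i^{-\alpha}$ at $w_i$ in direction $d$. The ratios $X_i=a_i(w_i')/a_i(w_i)$ are

$$X_1=1-\frac{\xi_1\pi_2\delta_1}{\alpha y_1},\qquad X_2=1-\frac{\xi_2\pi_1\delta_2}{\alpha y_2}.$$

If both are positive, the new pair costs $\sum_i\pi_i'y_i(t_i/X_i)^\alpha$.

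The original distribution is optimal for $\mathbf e$. Hence $(u_1,u_2)=(1,1)$ locally minimizes $\sum_i\pi_i'y_iX_i^{-\alpha}$ subject to $u_1u_2\le1$. The partial derivatives at this point are $\pi_1\pi_2(y_2-y_1-\xi_1)$ and $\pi_1\pi_2(y_1-y_2+\xi_2)$. They must be equal and nonpositive, so

$$\xi_1=y_2-y_1+k,\qquad\xi_2=y_2-y_1-k\qquad\text{for some }k\ge0. \tag{9}$$

*Step 4: Moving along the curve.* Let $(u_1,u_2)$ follow Lemma 1 and put $b_i=(\pi_i/\pi_i')^\beta(X_i)_+^{\alpha\beta}$. Since $\alpha\beta>1$, we have $X_+^{\alpha\beta}\ge1+\alpha\beta(X-1)$. Using this, then (9) and (7), and finally the convexity of $u^{-\beta}$, we obtain

$$\begin{aligned}Z^{-\beta}\sum_i\pi_iy_ib_i&\ge\pi_1y_1u_2^{-\beta}+\pi_2y_2u_1^{-\beta}-\beta\pi_1\pi_2\big(\xi_1\delta_1u_2^{-\beta}+\xi_2\delta_2u_1^{-\beta}\big)\\&=Y\big(\pi_1u_2^{-\beta}+\pi_2u_1^{-\beta}\big)+\beta\pi_1\pi_2k\big(\delta_2u_1^{-\beta}-\delta_1u_2^{-\beta}\big)\ \ge\ YZ^{-\beta}.\end{aligned}$$

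Thus $\sum_i\pi_iy_ib_i\ge Y$ along the whole curve.

By (9) we have $\xi_2<y_2$. As $\delta_2<\alpha-1$, this gives $X_2\ge1/\alpha$. Therefore

$$b_1/b_2=(u_1/u_2)^\beta\big((X_1)_+/X_2\big)^{\alpha\beta}$$

is continuous, equals $1$ at $u_1=1$, and tends to $0$ as $u_1\downarrow0$. Choose $u_1$ with $b_1/b_2=t_1/t_2$. Then $X_1>0$ and $t_i=\lambda b_i$ for some $\lambda>0$. From $Y=\lambda\sum_i\pi_iy_ib_i$ we get $\lambda\le1$. The new pair costs

$$\sum_i\pi_i'y_i(t_i/X_i)^\alpha=\sum_i\pi_iy_it_i^\alpha b_i^{1-\alpha}=\lambda^{\alpha-1}Y\le Y,$$

which proves (8).

*Step 5: Convex sets.* Let $s_1,s_2,\dots$ be dense in the unit sphere. Apply the concavity of $p^{1/\alpha}$ to the first $J$ of these rows, with the support values of $\mathcal K$ and $\mathcal L$ as right-hand sides. As $J\to\infty$, the polyhedra with the averaged right-hand sides decrease to $\lambda\mathcal K+(1-\lambda)\mathcal L$. Exchanging the infima over $J$ and $\mathbb P$ completes the proof. □

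**Proof of Theorem 3.** Put $\bar R=R/\mathbb ER$. If the law of $(z',u')$ lies in $\mathcal P^c$ and $R$ is independent of it, then the law of $\bar R(z',u')$ lies in $\mathcal P^c\cap\mathcal P^\alpha(0)$. Conversely, realize a member of this intersection with $z=Rw$. Then $(z',u')=\mathbb E[(z,u)\mid w]$ has its law in $\mathcal P^c$, and $z=\bar Rz'$. For $t>0$ it follows that

$$V(t)=\sup_{\mathcal P^c}\mathbb E\,L(N_t(z)),\qquad N_t(z)=\max_j\frac{(s_j^\top z)_+}{t_j},\qquad L(a)=\mathbb P[\bar Ra>1].$$

For finite α we have $L(a)=(1-(\mathbb ER/a)^\alpha)_+$. Its concave envelope $\hat L$ on $\mathbb R_+$ equals $(\alpha+1)^{-1/\alpha}a$ up to $a^*=(\alpha+1)^{1/\alpha}\,\mathbb ER$, where its value is $\alpha/(\alpha+1)$. Beyond $a^*$ it equals $L$. For $\alpha=\infty$ we have $\hat L(a)=\min\{a,1\}$. In both cases $\hat L(m)=\sup_{a>m}mL(a)/a$.

Let $M(t)=\sup_{\mathcal P^c}\mathbb EN_t(z)$ and $\hat L(\infty)=1$. Jensen's inequality gives $V\le\hat L(M)$.

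For the reverse inequality, take a member of $\mathcal P^c$ with $m=\mathbb EN_t(z)>0$, and let $a>m$. Partition $\{N_t>0\}$ according to the maximizing row, discarding null cells. Let $y_j\in\mathcal C$ and $m_j$ be the integrals of $(z,u)$ and $N_t(z)$ over cell $j$. Let $y_0\in\mathcal C$ be the integral of $(z,u)$ over $\{N_t=0\}$. Put $\pi_j=m_j/a$ and $\pi_0=1-m/a$, and place mass $\pi_j$ at $y_j/\pi_j$. This distribution lies in $\mathcal P^c$, and $N_t=a$ with probability $m/a$. Hence $V=\hat L(M)$.

With unimodality, the chance constraint therefore reads $M(t)\le\hat L^{-1}(\epsilon)=\rho\epsilon$. Without it, the constraint reads $M(t)\le\epsilon$. Since $M(\rho t)=M(t)/\rho$, the equivalence holds for $t>0$, and by taking limits for $t\ge0$. If some $t_j<0$, both constraints fail. To see this, scale a member by $1/\eta$, give it weight $\eta$, put the remaining mass at the apex, and let $\eta\downarrow0$.

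Finally, $M$ is convex and homogeneous of degree $-1$. Unless it is identically $0$ or $\infty$, the function $1/M$ is positive, homogeneous and quasi-concave, and hence concave. The explicit form of $\hat L$ shows that $k\mapsto\log(1-\hat L(1/k))$ is nondecreasing and concave. Thus $p$ is log-concave. □

**Proof of Proposition 2.** By Markov's inequality, $p(M\mathbf e)\ge1-\epsilon/2$ for a known $M$ of polynomial size. The function

$$g(t)=\min\{s:\ t+s\mathbf e\ge0,\ p(t+s\mathbf e)\ge1-\epsilon\}$$

is therefore finite and convex on $\mathbb R^J$. The constraints to be imposed are equivalent to $g(t(x))\le0$.

We evaluate $g$ by bisection, using Proposition 1 with a small accuracy $\eta$. If $\tilde V(t+s\mathbf e)>\epsilon+\eta$, then $g(t)>s$. Otherwise $p(t+(s+\eta)\mathbf e)\ge1-\epsilon-2\eta$. Log-concavity between this point and its translate by $M\mathbf e$ then gives

$$g(t)\le s+\eta+\frac{8M\eta}{\epsilon(1-\epsilon)}.$$

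So $g$ can be evaluated to any accuracy in polynomial time.

A finite convex function with such an oracle can be minimized to any accuracy over a rational polytope in polynomial time [3, Theorem 4.3.13]. Minimize $g(t(x))$ over $\mathcal X\cap\{c^\top x\le\omega\}$ and bisect on $\omega$. □

We turn to Theorem 4. From now on, constants depend only on $\Psi$ and α.

A *gadget* consists of fixed functions $\psi_k\in\Psi$, fixed rational matrices $A_k$ and $S$, and rational constants $\underline t>0$, $\chi\in\{0,\frac12\}$ and $C\in\mathbb N$. Under symmetry we require $S=(1,-1)^\top$. For every sufficiently small rational $v>0$, with $\gamma=v^C$, there must be bounds $\sigma_k\in[\gamma,C]$ and a path

$$t(\tau)=t^0+\frac{\tau}{1+\chi\tau}\,d\ \in[\underline t+\gamma,2]^J,\qquad\tau\in[-1,1],\quad\|d\|_\infty\le\tfrac14,$$

with the following properties.

**(G1)** Every admissible $w$ satisfies $\mathbb E\|w\|\le C$ and $\mathbb P[Sw\not\le\underline t\mathbf e]\le Cv$.

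**(G2)** $2V(t(0)+\gamma\mathbf e)\ge V(t(1)-\gamma\mathbf e)+V(t(-1)-\gamma\mathbf e)+\gamma$.

Under (C), we also require that the $\sigma_k$ can be approximated in polynomial time. Note that the path is 1-Lipschitz in the maximum norm.

**Lemma 2** *If a gadget exists, then (2) has nonconvex instances and, under (C), is strongly NP-hard. If $\chi=0$, fixed technology matrices suffice.*

**Proof.** *Additivity.* Concatenate $2n$ copies of the gadget, where $2nCv\le\frac14$, with right-hand sides $t^b\ge\underline t\mathbf e$. We claim that the worst-case violation probability is $\sum_bV(t^b)$. This is the usual Fréchet coupling argument; compare [19].

The union bound gives one inequality. For the other, (G1) lets us couple any admissible vectors $w^b$ so that the events $\{Sw^b\not\le\underline t\mathbf e\}$ are disjoint. As $R\le1$, the violation events are disjoint too. Under symmetry, a common random sign makes the joint law symmetric and preserves both the marginals and the disjointness.

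For $s\ge0$ put

$$W(\tau,s)=V(t(\tau)+s\mathbf e)+V(t(-\tau)+s\mathbf e).$$

After multiplication by $1+\chi\tau\ge\frac12$, the condition $Sz\le t(\tau)+s\mathbf e$ is affine in $\tau$. Thus $W(\tau,0)\le\epsilon$ is a chance constraint of the form (2). By (G2), a suitable $\epsilon$ makes $\tau=\pm1$ feasible and $\tau=0$ infeasible. This proves nonconvexity.

*Rational data.* We reduce from positive one-in-three satisfiability with $n$ variables, which is NP-complete [2, LO4]. Choose $1/v$ to be a large constant multiple of $n$.

Round each $\sigma_k$ up by a factor of at most $1+\gamma/8$. Mixing with the Dirac distribution at $0$ shows that $V$ and the bounds in (G1) grow by at most this factor. The pair $(t^0,d)$ has constant dimension, so we can search a grid of mesh $O(\gamma)$ using Proposition 1. The margins in (G2) absorb the grid and evaluation errors. After dividing $\gamma$ by $4$, we obtain in polynomial time a rational path above $\underline t\mathbf e$ with

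$$W(0,\gamma)\ge W(1,0)+\gamma.$$

*Two wells.* On $[-1,1]\times\mathbb R_+$ define

$$F(\tau,s)=W(\tau,s)+\gamma|\tau|/2+4s/\gamma,$$

and let $\eta=\gamma^2/(16n)$. A second grid search finds $\tau^*\ge0$, $s^*\ge0$ and a rational $W^*>W(\tau^*,s^*)$ with

$$W^*+\gamma\tau^*/2+4s^*/\gamma\le\inf F+\eta. \tag{10}$$

Indeed, $V$ is monotone and the path is 1-Lipschitz. On a grid of mesh $h$, rounding $\tau$ and the shift in Proposition 1 are therefore offset by increasing $s$ by at most $3h$. The total error is $O(h/\gamma)$, and only $s\le1$ matters.

Since $\inf F\le F(1,0)\le W(0,\gamma)-\gamma/2$, we have $F(\tau^*,s^*)<W(0,\gamma)\le2$. This gives $s^*\le\gamma/2$ and, by monotonicity, $\tau^*+s^*>\gamma$. Hence $\tau^*\ge\gamma/2$.

*The reduction.* Let $\mathcal X$ contain all $x\in[-1,1]^n$ with $x_i+x_j+x_k=-1$ for each clause $\{i,j,k\}$. Give variable $i$ two gadgets with right-hand sides $t(\pm\tau^*x_i)+s^*\mathbf e$, and set $\epsilon=nW^*\in(0,1)$. The chance constraint is

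$$\sum_iW(\tau^*x_i,s^*)\le nW^*.$$

Every satisfying assignment yields a feasible $x\in\{\pm1\}^n$.

Conversely, let $x$ be feasible to accuracy $\delta=\gamma\eta/8$. Then $\sum_iW(\tau^*x_i,s^*+2\delta)\le nW^*$, whereas (10) gives

$$W(\tau^*x_i,s^*+2\delta)\ge W^*+\gamma\tau^*(1-|x_i|)/2-2\eta.$$

Thus $\sum_i(1-|x_i|)\le\frac12$. Rounding $x$ to its signs changes each clause sum by at most $\frac12$, so it yields a satisfying assignment. All numerators and denominators are polynomially bounded, and (G1) supplies the bound in (B). □

All our gadgets follow one pattern. Write $\zeta=\max_js_j^\top w$. We choose a bounded reference vector $w^*$ with mean zero, for which $\zeta=1$ with probability $v$ and $\zeta\le0$ otherwise. We then set $\sigma_k=\mathbb E\psi_k(A_kw^*)$. Call $\kappa>0$ *valid* if

$$\mathbb E(\zeta-1+\kappa)_+\le\kappa v\qquad\text{for all admissible }w. \tag{11}$$

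By convexity, the valid numbers form an interval. With the convention $a^\infty=0$ for $0<a<1$, the reference vector and (11) give

$$v(1-t^\alpha)\le V(t\mathbf e)\le vU_\kappa(t),\qquad U_\kappa(t)=\kappa\sup_{x>t}\frac{1-(t/x)^\alpha}{x-1+\kappa}. \tag{12}$$

The lower bound holds for $0<t<1$, and the upper bound holds for $t>(1-\kappa)_+$.

For $\alpha=\infty$ we have $U_\kappa(t)=\kappa/(t-1+\kappa)$, and we set $t_\kappa=1$. For finite α we set $t_\kappa=(1+\alpha\kappa)^{-1/\alpha}$. Strict concavity gives

$$1-(t_\kappa/x)^\alpha\le\alpha t_\kappa^\alpha(x-1+\kappa),$$

with equality only at $x=1$. Hence $U_\kappa(t_\kappa)=1-t_\kappa^\alpha$. In both cases $t_\kappa\ge e^{-\kappa}>1-\kappa$.

Suppose that valid numbers converge to $\bar\kappa\in(0,1]$ as $v\to0$. Then (11) and Markov's inequality give the probability bound in (G1) for any rational $\underline t\in(1-\bar\kappa,t_{\bar\kappa})$. In each construction below, the bound on $\mathbb E\|w\|$ follows from the stop-loss inequalities and $\mathbb Ew=0$. The required properties of $\sigma_k$ follow by evaluating at the atoms of $w^*$.

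**Lemma 3** *Let $\alpha>1$. Suppose that $\kappa_1<\kappa_2$ are valid, that $\kappa_2-\kappa_1$ is at least a fixed power of $v$, and that $\kappa_2\to\bar\kappa\in(0,1]$. Then (G2) holds with $\chi=0$.*

**Proof.** Increase $\kappa_1$ so that $\Delta=\kappa_2-\kappa_1$ is a positive integer power of $v$, and take $\gamma=v\Delta^3$.

For finite α, (12) gives $V(t\mathbf e)=v(1-t^\alpha)$ on $[t_{\kappa_2},t_{\kappa_1}]$. This interval has length of order $\Delta$, and $1-t^\alpha$ is strongly concave on it. Take its middle half as the path. The midpoint gap has order $v\Delta^2$, which absorbs the terms involving $\gamma$.

For $\alpha=\infty$ and $h=\Delta/4$,

$$U_{\kappa_1}(1+h)+U_{\kappa_2}(1-h)=2-\frac{h(\Delta-2h)}{(\kappa_1+h)(\kappa_2-h)},$$

whereas $V(t\mathbf e)\ge v$ for $t<1$. The functions $U_{\kappa_i}$ are uniformly Lipschitz near $1$, so the path $t(\tau)=(1-2\gamma+h\tau)\mathbf e$ satisfies (G2). □

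**Proof of Theorem 4.** By Lemma 2 it suffices to construct gadgets. Let $\mathcal F$ contain the univariate functions $f(x)=\psi(xa)$ with $\psi\in\Psi$ and $a$ rational. Write $f'$ for the right derivative and $f'_-$ for the left derivative, and put

$$\bar f(x)=f(x)-f'_-(0)x\ge0.$$

Some $f\in\mathcal F$ has $\bar f(1)>0$, because $\Psi$ has a nonlinear member. Let $\theta=v/(1-v)$.

*Setting 1, Step 1: Homogeneity.* Take $S=1$. Let $w^*=1$ with probability $v$, and $w^*=-\theta$ otherwise. Suppose that $f'(1)>f'(-\theta)$, and let $T$ be the tangent to $f$ at $-\theta$ with slope $f'(-\theta)$. The maximum of the tangents at $-\theta$ and $1$ gives

$$f(x)\ge T(x)+\big(f'(1)-f'(-\theta)\big)(x-1+\kappa_f)_+,\qquad\kappa_f=\frac{f(1)-T(1)}{f'(1)-f'(-\theta)}, \tag{13}$$

with equality on the support of $w^*$. Taking expectations shows that the constraint $\mathbb Ef(w)\le\mathbb Ef(w^*)$ makes $\kappa_f$ valid.

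If $\bar f(1)>0$, then $\kappa_f\to\bar f(1)/\bar f'(1)\in(0,1]$ as $v\to0$. If two members of $\mathcal F$ have different limits, we impose both constraints and apply Lemma 3.

Otherwise all limits equal $1/r$ for some $r\ge1$. The family $\mathcal F$ is closed under rational scaling, and right derivatives are right-continuous. Hence $x\bar f'(x)=r\bar f(x)$ whenever $x>0$ and $\bar f(x)>0$. By continuity, $\bar f$ is a nonnegative multiple of $x^r$ on $\mathbb R_+$.

If $r=1$, every $\psi\in\Psi$ is positively homogeneous, which is excluded. So $r>1$, and each $f\in\mathcal F$ has the form

$$f(x)=f'(0)x+c_+x_+^r+c_-x_-^r,\qquad c_\pm\ge0.$$

Put $\vartheta=\theta^{r-1}$ and $\nu=(r-1)(1+\theta)/r$. For nonlinear $f$, formula (13) becomes

$$\kappa_f=\kappa(c_+,c_-):=\frac1r+\frac{\nu c_-\vartheta}{c_++c_-\vartheta}. \tag{14}$$

*Step 2: Evenness.* Suppose that $c_+>c_-$ for some $f$. Impose the constraints for $f(x)$ and $f(-x)$. The two valid numbers differ by

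$$\kappa(c_-,c_+)-\kappa(c_+,c_-)=\frac{\nu\vartheta(c_+^2-c_-^2)}{(c_++c_-\vartheta)(c_-+c_+\vartheta)},$$

and the larger one tends to $1/r$ or $1$. Lemma 3 applies.

We may therefore assume that $c_+=c_-$ for all $f$. Each $\psi$ is convex and has partial derivatives at $0$, so it is differentiable there. Subtract its linear part, which does not affect (4). By continuity, each $\psi$ is now even and homogeneous of degree $r$.

*Step 3: The parallelogram law.* Choose $\psi\in\Psi$ that is not quadratic. For rational $a,b$ with $\psi(a)>0$, put

$$g(x,y)=\frac{\psi(xa+yb)+\psi(xa-yb)}{2\psi(a)},$$

and let $g_1$ be its right partial derivative in $x$ at $(1,1)$.

We claim that $g_1\ne r$ for some $a,b$. Otherwise, rescaling $a$ shows that $g(x,1)-x^r$ has right derivative zero at all rational $x>0$. By right-continuity it is then constant on $\mathbb R_+$. Comparing $x=0$ and $x=1$ gives

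$$\psi(a+b)+\psi(a-b)=2\psi(a)+2\psi(b).$$

The zero set of $\psi$ is a proper subspace, so this identity extends to all $a,b$ by continuity. Its continuous solutions are quadratic forms [7], a contradiction.

Fix such $a,b$ and put $G=g(1,1)\ge1$. Choose a subgradient $(g_1,g_2)$ of $g$ at $(1,1)$. Evenness in each variable gives $g_1,g_2\ge0$, and homogeneity gives $g_1+g_2=rG$.

Let $w=(x,y)$, and let $S$ have the rows $\frac12(1,\pm1)$, so that $\zeta=(x+|y|)/2$. Let $w^*$ equal $(1,1)$ and $(1,-1)$ with probability $v/2$ each, and $(-\theta,0)$ otherwise. Constrain the expectations of $\psi(xa)$, $\psi(ya)$ and $\psi(xa\pm yb)$. Then

$$\mathbb E(\zeta_i-1+k_i)_+\le k_iv,\qquad i=1,2,3, \tag{15}$$

where $\lambda=(g_1+r\vartheta)/(r(G+\vartheta))\in[0,1]$ and

$$(\zeta_1,k_1)=\big(x,\kappa(1,1)\big),\quad(\zeta_2,k_2)=\big(|y|,1/r\big),\quad(\zeta_3,k_3)=\big(\lambda x+(1-\lambda)|y|,\ \kappa(G,1)\big).$$

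The first inequality follows from (13), and the second from $|y|^r\ge r(|y|-1+1/r)_+$. For the third, let $T$ be the tangent to $|x|^r$ at $-\theta$. Since $g(x,y)\ge g(x,0)=|x|^r$,

$$g(x,y)\ge\max\big\{T(x),\ G+g_1(x-1)+g_2(|y|-1)\big\}=T(x)+r(G+\vartheta)(\zeta_3-1+k_3)_+,$$

with equality on the support of $w^*$.

Average (15) with the weights $(\frac12,\frac12,0)$, and again with the weights $(\frac{1-\lambda}2,\frac\lambda2,\frac12)$. Both averages of the $\zeta_i$ equal $\zeta$. By convexity of the positive part, both averages of the $k_i$ are valid. They tend to $1/r$, and by (14) their difference is

$$\frac{\nu\vartheta\,(g_1-r)}{2r(1+\vartheta)(G+\vartheta)}.$$

Its modulus has order $v^{r-1}$, so Lemma 3 applies. This completes setting 1.

*Common data for settings 2 and 3.* Choose $f\in\mathcal F$ with $\bar f(1)>0$. Its even part $f_e$ satisfies $f_e(1)>0$. Let $S=(1,-1)^\top$. Let $w^*=\pm1$ with probability $v/2$ each, and $w^*=0$ otherwise. Constrain the expectations of $f(w)$ and $f(-w)$. The constant $\kappa=f_e(1)/f_e'(1)\in(0,1]$ is valid, since

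$$f_e(x)\ge f_e'(1)(|x|-1+\kappa)_+.$$

Below, $h>0$ is a small constant and $\gamma=v^2$.

*Setting 2.* For symmetric $w$, the violation probability at $(t_1,t_2)$ is $\mathbb E\ell(|w|)$, where

$$\ell(x)=\tfrac12\sum_{i:\,t_i<x}\big(1-(t_i/x)^\alpha\big).$$

Hence $V\le v\hat U$ with $\hat U(t_1,t_2)=\kappa\sup_{x>\min_i t_i}\ell(x)/(x-1+\kappa)$. This function is symmetric and is continuous near $t_\kappa\mathbf e$.

For $\alpha=\infty$, take $t_{1,2}=1\pm h$ with $h\le\kappa/3$. Then $\hat U=\kappa/(\kappa+h)<1$.

For finite α, take $t_{1,2}^\alpha=t_\kappa^\alpha\pm h$. Then $\ell(x)=1-(t_\kappa/x)^\alpha$ above both thresholds, and $\ell(x)=O(h)$ between them. So $\hat U=1-t_\kappa^\alpha$ for small $h$. Since $\alpha>1$, we also have $(t_1+t_2)/2<t_\kappa$.

In both cases, (12) shows that $V(t\mathbf e)/v$ exceeds $\hat U(t_1,t_2)$ by a positive constant for all $0<t<(t_1+t_2)/2$. The segment from $(t_1,t_2)$ to $(t_2,t_1)$, shifted by $-2\gamma\mathbf e$, therefore satisfies (G2) with $\chi=0$.

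*Setting 3.* The function $U_\kappa$ is continuous near $t_\kappa$ and has a negative derivative at $t_\kappa$. For $\alpha=\infty$ this is explicit. For finite α it follows from Danskin's theorem, because the supremum can be restricted to a compact interval and its maximizer at $t_\kappa$ is unique. Hence

$$U_\kappa(t_\kappa-2h/3)+U_\kappa(t_\kappa+2h)=2U_\kappa(t_\kappa)+\tfrac43hU_\kappa'(t_\kappa)+o(h)<2U_\kappa(t_\kappa).$$

By (12), $V(t\mathbf e)\ge vU_\kappa(t_\kappa)$ for $0<t<t_\kappa$. Thus the path

$$t(\tau)=\Big(t_\kappa-2\gamma-\frac{h\tau}{1+\tau/2}\Big)\mathbf e$$

satisfies (G2) with $\chi=\frac12$. □

**Proof of Corollary 2.** Let $z=(y,z_0)$ and $m=(0,1)$. For row vectors $A_k$, take the cone and the moment conditions

$$z_0\ge0,\quad u_k\ge(A_ky-z_0)_+,\qquad\mathbb Ey=0,\quad\mathbb Ez_0=\frac1{\alpha+1},\quad\mathbb Eu_k=\sigma_k.$$

Write $z=m+R(w,w_0)$. The conditions on $z_0$ give $w_0\ge-1$ and $\mathbb Ew_0=-1$, so $z_0=1-R$. The possible laws of $y$ are therefore exactly those of $Rw$, where $w$ satisfies (4) with

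$$\psi(x)=\mathbb E\big(R(x+1)-1\big)_+=\frac{\alpha x_+-1+(1+x_+)^{-\alpha}}{\alpha+1}.$$

This function satisfies (C) and is neither positively homogeneous nor quadratic. Theorem 4 applies. □

**Proof of Theorem 1.** Parts (ii) and (iii) follow from Theorem 4 with $\Psi=\{\varphi^\alpha:\varphi\in\Phi\}$ and the last observation of Section 2.1.

For part (i), the chance constraint implies $t(x)\ge0$. Log-concavity of $p$ on $\mathbb R^J_+$ therefore gives convexity and, by Proposition 2, tractability. It remains to verify log-concavity.

In case (a), the integrand in (5) is concave in $t$, so $p$ is concave.

In case (b), the conditions $u_k\ge\varphi_k(A_kz)$, $\mathbb Ez=0$ and $\mathbb Eu_k=\sigma_k$ define a conic moment ambiguity set, and Theorem 3 applies.

In case (c), first let $1<\alpha<\infty$. Passing to conditional means shows that finitely supported admissible vectors suffice in (5). If $w$ is such a vector, then every $w'$ with $\mathbb Ew'=0$ and $\mathbb Ew'w'^\top\preccurlyeq\mathbb Eww^\top$ is admissible too. Hence $p$ is an infimum of generalized Gauss bounds, and it is log-concave by Theorem 2.

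For $\alpha=\infty$, keep the admissible set fixed and let the exponent in (5) tend to infinity. The integrand decreases to the indicator of $\{Sw\le t\}$. Thus $p$ is again an infimum of log-concave functions. □
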